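# Almost Total Failure of the Douglas-Rachford Method for Thin Ellipses and Nearly Axial Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a circle and a secant line, the Douglas-Rachford method converges from almost every starting point. We show that for an ellipse nearly the opposite can happen. Let the ellipse have semi-axes $b$ and $1$, let the line pass through its centre at a sufficiently small angle $\theta$ to the major axis, and suppose $b\ge\theta^{-8}$. In every centred disc of radius between $\cot\theta$ and $b$, the method succeeds from only a proportion $O(\sqrt\theta)$ of the starting points. For most $b$ the same holds in all larger discs, and the successful starting points have density zero in the plane. The classical method sits exactly at a threshold. On centred discs of radius $K\cot\theta$, with $K\ge1$ fixed, the probability of success tends to $1$ as $\theta\to0$ for each relaxation parameter in $(0,1)$, and to $0$ for each parameter in $[1,2)$. We also prove that the classical method has coexisting attractive cycles with every rotation number $p/q\in(0,1)$, $q\le c/\theta$.

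## 1 Introduction and Preliminaries

The Douglas-Rachford method began as a numerical scheme for heat conduction [14]. It is now a standard way to search for a *feasible point*, that is, a common point of two closed sets $A$ and $B$ in a Euclidean space. We write $P_A$ for the nearest point projection and $R_A=2P_A-\mathrm{Id}$ for the reflection. Where nearest points are not unique we fix an arbitrary Borel selection.

**Definition 1 (Douglas-Rachford method).** For a relaxation parameter $\beta\in(0,2)$ and a starting point $z_0$, set
$$z_{k+1}=T_\beta z_k,\qquad T_\beta:=\Big(1-\frac\beta2\Big)\mathrm{Id}+\frac\beta2R_BR_A .$$
The classical method is $T:=T_1$. The points $P_Az_k$ are the *shadows* of the orbit.

**Theorem 1 (Lions and Mercier [19]; Bauschke, Combettes and Luke [6]).** *If $A$ and $B$ are closed and convex with $A\cap B\neq\emptyset$, then $T$ is nonexpansive and each of its orbits converges to a fixed point.*

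The method often works well without convexity; see the survey [18]. Borwein and Sims [11] proposed a circle and a secant line as a model problem. After progress by Aragón Artacho and Borwein [2], Benoist [9] proved convergence from every starting point off a single line. Lyapunov functions for other nonconvex pairs were found by Dao and Tam [13] and by Giladi and Rüffer [16].

Borwein, Lindstrom, Sims, Schneider and Skerritt [10] replaced the circle by an ellipse and proved local convergence. Their experiments revealed attractive periodic points, whose number and periods appeared to grow with the eccentricity. This leaves a basic question: how much of the plane can be lost? Examples of cycling [3, 8] show that the method can fail, but they leave room for the hope that on so simple a problem a random start will usually succeed. We show that a random start can fail with probability arbitrarily close to one.

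**Definition 2 (Success).** A starting point is *successful* if its shadows have a cluster point in $A\cap B$. In the plane, $\Pi_\beta(R)$ denotes the proportion, by area, of successful points in the disc $\mathbb D_R=\{|z|\le R\}$.

This is a generous notion of success. Every convergent orbit qualifies, since $d(P_Az_k,B)\le|z_{k+1}-z_k|/\beta$.

### 1.1 Notation and main results

We identify the plane with $\mathbb C$, write $z=x+iy$, and take
$$A=E:=\{x^2/b^2+y^2=1\},\qquad B=L:=e^{-i\theta}\mathbb R,\qquad m:=\cot\theta,\qquad f:=-m+i .$$
This pair is congruent to the pair $(E_b,L_m)$ of [10]. The sets cross transversally at the two points $\pm f/\sqrt{1+m^2/b^2}$.

**Remark 1 (Standing assumptions).** Throughout, $\theta>0$ is sufficiently small in terms of $\beta$, and $b\ge\theta^{-8}$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on $\beta$. The symbol $o(\cdot)$ refers to $\theta\to0$, uniformly in $b$.

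**Theorem 2 (Almost total failure).** *Let $\theta$ be sufficiently small and $b\ge\theta^{-8}$.*

1. *For $1\le\beta<2$ and $m\le R\le b$ we have $\Pi_\beta(R)\le C\sqrt\theta$.*
2. *Let $\beta=1$. For each $\theta$ there is an exceptional set of values of $b$, occupying at most a proportion $C\sqrt\theta$ of each interval $[b_0,2b_0]$ with $b_0\ge\theta^{-8}$. For all other $b$, every successful point lies in $\mathbb D_{(1+4\theta)b}$ or within distance $5\sqrt\theta\,b$ of $L$, and*
$$\Pi_1(R)\le C\sqrt\theta\,\min\{1,b/R\}\qquad\text{for all }R\ge m .$$

Under-relaxation is common in practice [15], and performance has been reported to deteriorate as $\beta$ approaches the classical value; see [17]. In our setting there is a sharp transition at exactly that value.

**Theorem 3 (A zero-one law).** *Fix $\beta\in(0,2)$ and $K\ge1$. Uniformly in $b\ge\theta^{-8}$,*
$$\lim_{\theta\to0}\Pi_\beta(Km)=\begin{cases}1,&0<\beta<1,\\0,&1\le\beta<2.\end{cases}$$
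*For $\beta<1$ the limit is still $1$ if we count only orbits that converge to a feasible point.*

The last result proves, for thin ellipses, the growth in the number and periods of cycles observed in [10].

**Theorem 4 (Periodic points).** *There is $c>0$ with the following property. If $\theta$ is sufficiently small, $b\ge\theta^{-8}$, and $0<p<q\le c/\theta$ are coprime integers, then $T$ has an attractive cycle of least period $q$ with exactly $p$ points above the major axis. In particular, the number of attractive cycles is at least a constant multiple of $\theta^{-2}$.*

We call $p/q$ the *rotation number* of this cycle.

**Remark 2 (Alternating projections).** The feasibility problem itself is easy: the iteration $v_{k+1}=P_LP_Ev_k$ solves it from every starting point. For $k\geq1$, Pythagoras' theorem gives $|v_{k+1}-v_k|^2\le d(v_k,E)^2-d(v_{k+1},E)^2$. So the steps tend to zero, and each cluster point $v$ equals $P_La$ for some point $a\in E$ nearest to $v$. If $v\ne a$, the tangent at $a$ is parallel to $L$, and $E$ encloses the disc about $v$ of radius $|v-a|=(b^2\sin^2\theta+\cos^2\theta)^{1/2}>1$. This is impossible, so $v_k$ converges to one of the two feasible points.

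The mechanism behind Theorem 2 is as follows. An orbit spirals inwards and lands near the major axis, somewhere between the two feasible points. It then hops back and forth across the axis. For $\beta<1$ the hopping has a slow drift towards a feasible point. At $\beta=1$ the leading term of this drift vanishes, and cycles of period about $\theta^{-1/2}$ form barriers that the hopping orbits cannot pass.

Several ingredients have precedents. The spiral action of $T$ for two lines is standard [5], and switching between two such spirals is the setting of [16]. Bauschke, Dao and Lindstrom [7] related hopping between two points to rationality and Beatty sequences. Our return map is a weakly damped sawtooth standard map; for barriers in area-preserving piecewise linear maps see Bullett [12] and Ashwin [4]. Section 5 uses the idea of Anosov's averaging theorem [1].

### 1.2 Estimates for projections

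Let $J=[-b,b]$ be the major axis. By symmetry, each $z$ has a sign $\sigma=\sigma(z)\in\{\pm1\}$ with $\sigma y\ge0$ and $\sigma\operatorname{Im}P_Ez\ge0$. Write $P_Ez=x+i\sigma+e(z)$.

**Lemma 1.**

1. *On $\mathbb D_{4b}$ we have $|P_Ez-P_Jz|\le C\sqrt b$.*
2. *On $\mathbb D_b$ we have $|e(z)|\le C(1+|z|)^2b^{-3/2}$.*
3. *On each open half $\{\pm y>0\}$ of $\mathbb D_{b/2}$, the function $e$ is smooth with derivative $O(1/b)$.*

*Proof.* Put $u=\operatorname{Re}P_Ez\in J$ and $d=d(z,J)$. Since $d(z,E)\le d+1$, we have $|z-u|\le d+2$. Convexity of $J$ gives $|u-P_Jz|^2\le|z-u|^2-d^2\le4d+4$. This proves part 1, and also part 2 when $|z|\ge b/2$.

If $|z|\le b/2$, then $|u|\le3b/4$. In this range $v(u)=\sqrt{1-u^2/b^2}$ satisfies $1-v\le u^2/b^2$, $|v'|\le C|u|/b^2$ and $|v''|\le C/b^2$. Stationarity of the distance gives
$$x=u-(\sigma y-v(u))\,v'(u).$$
Hence $|u-x|\le C(1+|z|)|u|/b^2\le|u|/2$, so $|u|\le 2|x|$ and part 2 follows. The right side has $u$-derivative $1+O(1/b)$ and $y$-derivative $O(1/b)$. The implicit function theorem gives part 3. ∎

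Since $R_Lz=e^{-2i\theta}\bar z$, we obtain
$$T_\beta z=\lambda z-i\beta\sigma e^{-2i\theta}+\varepsilon(z)=\sigma f+\lambda(z-\sigma f)+\varepsilon(z),\tag{1}$$
where $\varepsilon=\beta e^{-2i\theta}\overline{e(z)}$ and
$$\lambda=1-i\beta e^{-i\theta}\sin\theta=\rho e^{-i\varphi},\qquad\rho^2=1-\beta(2-\beta)\sin^2\theta,\qquad\varphi=\beta\theta+O(\theta^3).$$
For $\beta=1$ this is $\lambda=e^{-i\theta}\cos\theta$. By Lemma 1, both $\varepsilon$ and its derivative are $O(\theta^8)$ on each half of $\mathbb D_{\theta^{-2}}$. The disc $\mathbb D_b$ is invariant, because $\rho b+2+C\sqrt b\le b$.

Put $t=x/m$ and $x'+iy'=T_\beta z$. When $t$ and $y$ are $O(1)$, equation (1) gives
$$y'=y-\beta(\sigma+t)+O(\theta^2),\qquad x'=x+\beta\theta(y-t-2\sigma)+O(\theta^3).\tag{2}$$
Finally, in the coordinate $\zeta=z-f$, and up to the error $\varepsilon$, the branch $\sigma=1$ is $\zeta\mapsto\lambda\zeta$ and the branch $\sigma=-1$ is $\zeta\mapsto\lambda\zeta+2i\beta e^{-2i\theta}$. For the latter,
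$$|\lambda\zeta+2i\beta e^{-2i\theta}|^2=\rho^2|\zeta|^2+4\beta\big(\beta+\operatorname{Im}\zeta+O(\theta|\zeta|)\big).\tag{3}$$

## 2 The periodic points of a thin ellipse and a line

In this section $\beta=1$. Fix coprime integers $0<p<q$ and put $\alpha=q\theta$. Represent residues modulo $q$ by $j\in\{p-q,\dots,p-1\}$. Let $\chi_j=1$ for $j\ge0$ and $\chi_j=-1$ for $j<0$, extended periodically. Its mean is $\bar\chi=2p/q-1$. The points
$$\omega_j:=-ie^{-2i\theta}\sum_{l\ge0}\lambda^l\chi_{j-(l+1)p}$$
satisfy $\omega_{j+p}=\lambda\omega_j-ie^{-2i\theta}\chi_j$. They form a cycle of (1), with $\varepsilon$ omitted, provided $\operatorname{Im}\omega_j$ has sign $\chi_j$. We verify this with a relative error that is quadratic in $\alpha$, as Section 3 will require.

**Lemma 2.** *If $\alpha$ is below a small absolute constant, then for $p-q\le j\le p-1$,*
$$\operatorname{Im}\omega_j=\frac{2j+1}{q}\big(1+O(\alpha^2)\big),\qquad\operatorname{Re}\omega_j=-\bar\chi m+O(1).$$

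*Proof.* The difference $\chi_j-\chi_{j-1}$ is $2$ for $j\equiv0$, is $-2$ for $j\equiv p$, and vanishes otherwise. For $j\not\equiv p$, choose $n\in\{0,\dots,q-2\}$ with $j\equiv(n+2)p$. Summing two geometric series gives
$$\omega_j-\omega_{j-1}=\frac{2ie^{-2i\theta}\lambda^n}{1+\lambda+\dots+\lambda^{q-1}}.\tag{4}$$
This has modulus $(2/q)(1+O(\alpha^2))$ and argument $\pi/2+O(\alpha)$, so its imaginary part is $(2/q)(1+O(\alpha^2))$. The mean of the $\omega_j$ is $\bar\chi f$, and the estimate for the real parts follows. It remains to prove
$$\operatorname{Im}(\omega_0+\omega_{-1})=O(q\theta^2).\tag{5}$$

Put $g_n=(\chi_{-np}+\chi_{-np-1})/2$. Then $g_0=0$, and the symmetry $\chi_{p-1-j}=\chi_j$ gives $g_{q-1-n}=g_n$. If $j'$ represents $j+p$, then $\chi_j-\bar\chi=2(j-j')/q$. By telescoping, the partial sums of $g_n-\bar\chi$ are bounded by $2$.

Write $\lambda=e^{-\mu}$ with $\mu=i\theta+O(\theta^2)$. Separating the mean and using the symmetry of $g$, we find
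$$\frac{\omega_0+\omega_{-1}}2=-\frac{ie^{-2i\theta}}{\lambda}\sum_{n\ge0}\lambda^ng_n=\frac{\bar\chi f}{\lambda}-ie^{-2i\theta}\lambda^{-3/2}H(\mu),$$
where
$$H(\nu)=\frac{\sum_{n=0}^{q-1}(g_n-\bar\chi)\big[\cosh\big((n-\frac{q-1}2)\nu\big)-1\big]}{2\sinh(q\nu/2)}.$$
The first term is real, because $f/\lambda=-1/(\sin\theta\cos\theta)$.

For $|\nu|\le1/q$, summation by parts bounds the numerator of $H$ by $Cq^2|\nu|^2$. Thus $H$ is holomorphic there and $H(\nu)=O(q|\nu|)$. Cauchy's estimate gives $H'=O(q)$ on $|\nu|\le1/(2q)$, so $H(\mu)=H(i\theta)+O(q\theta^2)$. Now $H(i\theta)$ is purely imaginary and of size $O(q\theta)$, while $e^{-2i\theta}\lambda^{-3/2}=1+O(\theta)$. This proves (5). ∎

*Proof of Theorem 4.* For small $c$, Lemma 2 and (4) show that the closed discs of radius $1/(2q)$ about the $\omega_j$ are disjoint. The $j$th disc lies in the open half-plane of sign $\chi_j$. Since $(1-\rho)/q\ge\theta^3$, equation (1) shows that $T$ maps it into the interior of the $(j+p)$th disc, with Lipschitz constant $\rho+O(\theta^8)<1$. The contraction principle, applied to $T^q$, gives the cycle. Different reduced fractions give different cycles, and there are $\asymp\theta^{-2}$ of them. ∎

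## 3 An Interlude: Barriers in Front of the Feasible Points

The discs just constructed do not yet account for a large proportion of the starting points. The main step is to show that a suitable cycle also blocks the orbits that try to pass it.

**Proposition 1.** *Let $1\le\beta<2$. There is a constant $C_1$ such that an orbit which enters the rectangle*
$$|x|\le m-C_1\theta^{-1/2},\qquad|y|\le4$$
*satisfies $|x|\le m-\frac12\theta^{-1/2}$ and $|y|\le4$ from then on. Such an orbit is unsuccessful.*

*Proof.* The last assertion follows from the first, since the shadows have real parts $x_k+O(\theta^8)$.

While $|t|\le1-\theta$, equation (2) shows that each step moves $y$ in the direction $-\sigma$ by at most $2\beta$. So the bound $|y|\le4$ persists, and $x$ moves by $O(\theta)$ per step. By symmetry it suffices to find $x_*=-m+d_*$, with $\theta^{-1/2}\le d_*\le C\theta^{-1/2}$, for which there is no *crossing*. By a crossing we mean an orbit segment in
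$$Z=\{|x-x_*|\le2,\ |y|\le4\}$$
that starts with $x\ge x_*+1$ and ends with $x\le x_*-1$.

In $Z$, a step with $\sigma=1$ lowers $y$ by $\beta\theta d_*(1+o(1))$. A step with $\sigma=-1$ raises it by $2\beta+o(1)$. Call $z_k$ a *descent* if $\sigma_{k-1}=1$ and $\sigma_k=-1$. Descents occur at intervals of $O(\theta^{-1/2})$ steps, and each is followed at once by $\sigma=1$. Hence the first descent of a crossing has $x\ge x_*+1-o(1)$, and the last has $x\le x_*-1+o(1)$.

**The case $\beta>1$.** Take $d_*=\theta^{-1/2}$ and $\zeta=z-f$. A step with $\sigma=1$ changes $|\zeta|^2$ by $O(\theta)$. At a descent $\operatorname{Im}\zeta=-1+o(1)$. By (3), $|\zeta|^2$ therefore increases by $4\beta(\beta-1)+o(1)>0$ from one descent to the next. Since $|\zeta|=x+m+o(1)$ in $Z$, there is no crossing.

**The case $\beta=1$.** Use the points $\omega_j$ of Section 2 with
$$q=\lfloor\eta\,\theta^{-1/2}\rfloor,\qquad p=q-1,$$
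where $\eta>0$ is a small absolute constant. The implied constants below are independent of $\eta$, and $\theta$ is taken small after $\eta$ is fixed. Note that
$$\tfrac12\eta^2\theta\le\alpha^2\le\eta^2\theta,\qquad\theta=o(\alpha).\tag{6}$$
Take $x_*=\operatorname{Re}\omega_{-1}$, so that $d_*=2/\alpha+O(1)$. Steps with $\sigma=1$ now lower $y$ by $(2+o(1))/q$, and consecutive descents are at most $2q$ steps apart.

*Coordinates for descents.* Give a descent $z_k$ the coordinate $w=q(z_k-\omega_{-1})$. Since $-(2+o(1))/q\le y_k\le0$, Lemma 2 gives $|\operatorname{Im}w|\le1+o(1)$.

The map $F(z)=f+\lambda(z-f)$ sends $\omega_0$ to $\omega_{-1}$. Hence $z_{k-1}=\omega_0+w/(q\lambda)+O(\theta^8)$, and $y_{k-1}\ge0$ gives
$$\operatorname{Im}(w/\lambda)\ge-q\operatorname{Im}\omega_0-O(\theta^7).\tag{7}$$

*The return map.* Suppose that $|w|\le5$, and that the next descent comes $N$ steps later with coordinate $w'$. By (1), for $1\le n\le N$,
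$$z_{k+n}=F^{\,n-q}\big(\omega_{-1}+\lambda^qw/q\big)+O(q\theta^8).\tag{8}$$
For $|j|\le2$ we have $q\operatorname{Im}F^{j}(\omega_{-1}+\lambda^qw/q)=\operatorname{Im}w-1-2j+o(1)$. Since $F$ lowers $y$ near $Z$, it follows that $|N-q|\le1$. Put $D=q(\omega_0-\omega_{-1})=2i+O(\alpha)$. Up to an error $O(\theta^7)$,
$$w'=\begin{cases}\lambda^{q-1}w+D,&N=q-1,\\ \lambda^qw,&N=q,\\ \lambda^{q+1}w-\lambda D,&N=q+1.\end{cases}\tag{9}$$

Define the real linear functional
$$V(w)=\alpha^{-1}\operatorname{Im}\big((1-\lambda^q)w/\lambda\big).$$
Since $1-\lambda^q=i\alpha(1+O(\alpha))$, we have
$$V(w)=\operatorname{Re}w+O(\alpha|w|),\qquad V(\lambda^qw)=V(w)+\alpha\operatorname{Im}w+O(\alpha^2|w|).$$
Formula (4) with $n=q-2$ gives
$$V(D)=2\,\frac{\sin\theta}{\theta}\,\rho^{q-3}\sin\alpha=2\alpha+o(\alpha).$$
Multiplying a bounded argument by $\lambda^{\pm1}$ changes $V$ by $O(\theta)=o(\alpha)$. Also $\operatorname{Im}w'=\operatorname{Im}w+2(q-N)+o(1)$. So in all three cases of (9),
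$$V(w')=V(w)+\alpha\big(\operatorname{Im}w'+o(1)\big).\tag{10}$$

*An invariant set.* Let
$$\Delta=\{|w+i\theta/4|\le1\},\qquad W=\Delta\cup\{V\ge-\alpha\}.$$
We claim that $w\in W$ implies $w'\in W$ for consecutive descents of a crossing.

Every descent in $W$ has $\operatorname{Re}w\ge-1$. Moreover $|\operatorname{Re}(w'-w)|\le Cq^2\theta\le1$ for small $\eta$. If $\operatorname{Re}w\ge3$, then $\operatorname{Re}w'\ge2$ and $V(w')>0$. We may therefore assume $|w|\le5$.

First suppose $V(w)\ge-\alpha$. There is nothing to prove unless $V(w')<-\alpha$. In that event (10) gives $\operatorname{Im}w'\le o(1)$ and $V(w')=O(\alpha)$, whence $\operatorname{Re}w'=O(\alpha)$. Apply (7) to $w'$, using $1/\lambda=1+i\tan\theta$ and Lemma 2. This yields $\operatorname{Im}w'\ge-1-C\alpha^2$. Therefore
$$|w'+i\theta/4|^2\le C\alpha^2+(1-\theta/4+C\alpha^2)^2\le1$$
by (6), provided $\eta$ is small. Thus $w'\in\Delta$.

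Now suppose $V(w)<-\alpha$, so that $w\in\Delta$. Then
$$|\lambda^qw+i\theta/4|\le\rho^q+\frac\theta4|1-\lambda^q|=1-\frac{\alpha\theta}4+o(\alpha\theta).\tag{11}$$
By (11), Lemma 2 and (6),
$$q\operatorname{Im}\omega_{-1}+\operatorname{Im}(\lambda^qw)\le C\alpha^2-\theta/4\le-\theta/8 .$$
By (7) and the definition of $V$,
$$q\operatorname{Im}\omega_0+\operatorname{Im}(\lambda^{q-1}w)\ge-\alpha V(w)-O(\theta^7)\ge\alpha^2/2 .$$
In view of (8), these two inequalities rule out $N=q+1$ and $N=q-1$ respectively. So $w'=\lambda^qw+O(\theta^7)$, which lies in $\Delta$ by (11). This proves the claim.

The first descent of a crossing has $\operatorname{Re}w\ge q/2$, so it lies in $W$. The last has $\operatorname{Re}w\le-q/2$, so it does not. Hence there is no crossing. ∎

## 4 Consequences for Global Behavior

### 4.1 Where the orbits land

Here $\beta\in(0,2)$ is arbitrary. We construct a phase whose fractional part predicts where an orbit stops spiralling. Put
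$$\gamma=-\frac{\log\rho}{\varphi}\asymp\theta,\qquad\kappa=e^{-\pi\gamma},\qquad Q=\frac{2m\kappa}{1-\kappa}\asymp\theta^{-2}.$$
With arguments taken in $(-\pi/2,3\pi/2]$, define
$$\Lambda(\zeta)=|\zeta|e^{-\gamma\arg\zeta},\qquad\Phi(r)=\frac{\log(1+r/Q)}{\pi\gamma},\qquad\Psi(z)=\Phi\big(\Lambda(\sigma z-f)\big).$$
Away from the cut, $\Lambda(\lambda\zeta)=\Lambda(\zeta)$ and $\Lambda$ has bounded gradient. The function $\Phi$ does not depend on $b$, and
$$\Phi(0)=0,\quad\Phi(2m)=1,\quad\Phi(\kappa(r-2m))=\Phi(r)-1,\quad\Phi'(r)\asymp\frac1{\theta(r+Q)}.\tag{12}$$
In particular $\Phi'\asymp\theta$ on $[0,4m]$. We write $\|\cdot\|$ for the distance to the nearest integer.

**Lemma 3.** *There is a constant $C_2$ with the following property. Suppose $|z_0|\le b$ and $\|\Psi(z_0)\|\ge C_2\theta$. Put $n=\lfloor\Psi(z_0)\rfloor$, and define $r_*\in(0,2m)$ by $\Phi(r_*)=\Psi(z_0)-n$. Then $\sigma_k$ changes at least $n+1$ times. If $z_\tau$ is the first iterate after the $(n+1)$st change, then*
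$$|x_\tau|=|r_*-m|+O(1),\qquad|y_{\tau-1}|,\,|y_\tau|\le\beta(1+|t_\tau|)+O(\theta^2).$$

*Proof.* Divide the orbit into *runs* of constant sign, numbered $j=0,1,\dots$. During a run of sign $\sigma$, write $\zeta=\sigma z-f$, so that $\operatorname{Im}\zeta\ge-1$. Let $\zeta_j$ be its first value in run $j$. Let $\tilde\zeta_j$ be the value of the same expression at the first iterate after that run. Put $r_j=\Lambda(\zeta_j)$ and $\tilde r_j=\Lambda(\tilde\zeta_j)$. Let $M$ be a large constant.

*One run.* Suppose $r_j\ge M$. The orbit stays in $\mathbb D_b$, so for $|\zeta|\ge1$,
$$|\varepsilon|\le C(|\zeta|+m)^2b^{-3/2}\le C\theta^4|\zeta|.$$
Each step therefore multiplies $\zeta$ by $\lambda(1+O(\theta^4))$. This is a clockwise motion, which raises $\operatorname{Im}\zeta$ near the negative real axis. So the run ends after $O(1/\theta)$ steps, with
$$\operatorname{Re}\tilde\zeta_j>0,\qquad-1-C\theta|\tilde\zeta_j|\le\operatorname{Im}\tilde\zeta_j\le-1,\qquad\tilde r_j=r_j+O\big(\theta^{-1}(r_j+m)^2b^{-3/2}\big).$$
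If $\tilde r_j=O(m)$, then $\operatorname{Im}\tilde\zeta_j=O(1)$ and $\operatorname{Re}\tilde\zeta_j=\tilde r_j+O(1)$.

*One change of sign.* Suppose also that $\tilde r_j\ge2m+M$. Then $-\zeta_{j+1}=\tilde\zeta_j+2f$ has positive real part, so $r_{j+1}=\kappa\Lambda(\tilde\zeta_j+2f)$.

If $\tilde r_j\ge4m$, the segment from $\tilde\zeta_j$ to $\tilde\zeta_j+2f$ lies in a sector $|\arg\zeta|\le C\theta$. There $\nabla\Lambda=(1+O(\theta^2),O(\theta))$, and so
$$r_{j+1}=\kappa(\tilde r_j-2m)+O(\theta).$$
If $\tilde r_j<4m$, both endpoints have bounded imaginary part, and the same formula holds with error $O(1)$.

*Summing the errors.* By (12),
$$\Phi(\tilde r_j)=\Phi(r_j)+O(e_j),\qquad\Phi(r_{j+1})=\Phi(\tilde r_j)-1+O(e_j),\qquad e_j=\frac1{r_j+Q}+\frac{r_j+Q}{\theta^2b^{3/2}},$$
with an additional $O(\theta)$ in the second equation when $\tilde r_j<4m$.

We have $Q\le r_j+Q\le3b$, so $e_j=O(\theta^2)$. Thus $\Phi(r_j)$ drops by at least $1/2$ per run. The additional error therefore occurs only boundedly often, and $r_{j+1}+Q\le\kappa^{1/2}(r_j+Q)$. Comparison with geometric series gives
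$$\sum_je_j\le\frac C\theta\Big(\frac1Q+\frac1{\theta^2\sqrt b}\Big)=O(\theta).$$

By induction, $\Phi(r_j)$ and $\Phi(\tilde r_j)$ both equal $\Psi(z_0)-j+O(\theta)$ for $j\le n$. For large $C_2$, this estimate supplies the hypotheses $r_j\ge M$ for $j\le n$, and $\tilde r_j\ge2m+M$ for $j<n$, that the induction needs.

Finally $\tilde r_n=r_*+O(1)$ and $\pm z_\tau=\tilde\zeta_n+f$, which gives the formula for $|x_\tau|$. The numbers $y_{\tau-1}$ and $y_\tau$ are bounded and lie on opposite sides of zero. So (2) gives the last assertion. ∎

**Lemma 4.** *Let $R\ge m$, $\delta>0$ and $\psi\in\mathbb R$. The set $\{r\in[0,R]:\|\Phi(r)-\psi\|\le\delta\}$ has length at most $C\delta R$. The set $\{z\in\mathbb D_R:\|\Psi(z)-\psi\|\le\delta\}$ has area at most $C\delta R^2$.*

*Proof.* On each interval $\Phi^{-1}([j,j+1])$, the derivative $\Phi'$ varies by a factor $1/\kappa\le2$. So the first set occupies at most a proportion $4\delta$ of that interval. By (12), the intervals that meet $[0,R]$ have total length $O(R)$.

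For the second set, treat each half-plane in polar coordinates about $\sigma f$. The radius is at most $3R$. On each ray, $\Lambda$ is the radius multiplied by a constant in $[1/2,2]$. Now apply the first assertion on each ray. ∎

*Proof of Theorem 2, part 1.* By Lemma 3 and (12), we have $m-|x_\tau|\ge c\|\Psi(z_0)\|/\theta-C$. Proposition 1 now gives a constant $C_3$ such that
$$|z_0|\le b\ \text{ and }\ \|\Psi(z_0)\|\ge C_3\sqrt\theta\quad\Longrightarrow\quad z_0\text{ is unsuccessful}.\tag{13}$$
Apply Lemma 4 with $\delta=C_3\sqrt\theta$. ∎

### 4.2 Distant starting points

Now let $\beta=1$. The tips of the ellipse gather distant orbits into a stream so narrow that they all have nearly the same phase.

**Lemma 5.** *If $|z_0|\ge(1+4\theta)b$ and $d(z_0,L)\ge5\sqrt\theta\,b$, then some iterate $z_k$ lies in $\mathbb D_b$ and satisfies $\Psi(z_k)=\Phi(b)-1+O(\theta)$.*

*Proof.* Use the coordinates $X+iY=e^{i\theta}z$, in which $L$ is the $X$-axis. If $P_Ez$ has coordinates $(a_X,a_Y)$, then
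$$T(X,Y)=(a_X,\,Y-a_Y).$$

*Step 1: the orbit reaches the set $\Omega=\{(1+4\theta)b\le|z|\le3b,\ |Y|\ge4\sqrt\theta\,b\}$.* We may assume $|z_0|>3b$.

Suppose $|Y_0|\le2b$. Up to symmetry, $x_0\ge2b$ and $|y_0|\le2x_0$. For $a=P_Ez_0$,
$$0\ge|z_0-a|^2-|z_0-b|^2\ge(b-\operatorname{Re}a)x_0-2|y_0|,$$
so $|a-b|\le5$. Hence $X_1=b\cos\theta+O(1)$ and $Y_1=Y_0-b\sin\theta+O(1)$, which gives $z_1\in\Omega$.

Suppose instead that $|Y_0|>2b$. We have $|X_k|\le b$ for $k\ge1$, and $Y$ changes by at most $2\theta b$ per step. So the first iterate in $\mathbb D_{3b}$ has $|Y|\ge3b/2$ and lies in $\Omega$.

Such an iterate exists. Otherwise the orbit would also be an orbit for the convex pair $(\operatorname{co}E,L)$. By Theorem 1 it would converge to a fixed point $z$ outside $\operatorname{co}E$. Then $a=P_Ez$ would lie on $L$, with the nonzero normal vector $z-a$ perpendicular to $L$. This contradicts transversality.

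*Step 2: the segment model.* Let $T_J$ be the classical operator for the convex pair $(J,L)$. It is nonexpansive and fixes $0$. It equals $z\mapsto\lambda z$ when $|x|\le b$, and
$$T_J(X,Y)=(b\cos\theta,\ Y-b\sin\theta)\qquad\text{when }x>b,$$
with the symmetric formula when $x<-b$. We claim that every $T_J$-orbit from $\Omega$ reaches $\Gamma$ or $-\Gamma$ in $O(1/\theta)$ steps, where
$$\Gamma=\{X=b\cos\theta,\ 0<Y\le b\sin\theta\}.$$
These orbits stay in $\mathbb D_{3b}$. Up to symmetry there are three cases.

(a) Let $x>b$ and $Y>b\sin\theta$. On the line $X=b\cos\theta$, the condition $x>b$ is equivalent to $Y>b\sin\theta$. So $Y$ decreases by $b\sin\theta$ per step until $\Gamma$ is reached.

(b) Let $|x|\le b$, $y>0$ and $|z|\ge(1+4\theta)b$. The point rotates clockwise by $\theta$ per step while $|x|\le b$. For $\pi/\theta$ such steps its modulus stays above $(1+\theta)b$, so $|x|\le b$ forces $\arg z>\theta$. It cannot leave the strip on the left, because $\operatorname{Re}(\lambda z)\ge x\cos^2\theta$. It therefore leaves with $x>b$ and $y>0$, which is case (a).

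(c) Let $x>b$ and $Y\le-4\sqrt\theta\,b$. The next point has $|x|\le b$ and modulus at least $b(\cos^2\theta+16\theta)^{1/2}\ge(1+4\theta)b$. Up to symmetry, this is case (b).

*Step 3: comparison.* Start a $T$-orbit and a $T_J$-orbit at the same point of $\Omega$. By Lemma 1 and nonexpansiveness of $T_J$, their distance after $O(1/\theta)$ steps is $O(\sqrt b/\theta)=O(\theta^3b)$.

Points of $T_J\Gamma=\lambda\Gamma$ have modulus in $[b\cos^2\theta,b\cos\theta]$ and argument in $[-2\theta,-\theta]$. So the corresponding iterate $z_k$ lies in $\mathbb D_b$, and $\sigma_kz_k-f$ has modulus $b(1+O(\theta^2))$ and argument $\pi+O(\theta)$. Hence $\Lambda(\sigma_kz_k-f)=\kappa b(1+O(\theta^2))$, and (12) completes the proof. ∎

*Proof of Theorem 2, part 2.* Call $b$ exceptional if $\|\Phi(b)\|\le2C_3\sqrt\theta$. Lemma 4 bounds the proportion of such $b$. For all other $b$, Lemma 5 and (13) confine the successful points to the stated disc and strip.

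For $R\ge b$, add the contributions of $\mathbb D_b$, the annulus $b<|z|\le(1+4\theta)b$, and the strip. By part 1, the successful part of $\mathbb D_R$ has area at most
$$C\sqrt\theta\,b^2+C\theta b^2+20\sqrt\theta\,bR .$$
Together with part 1 for $R\le b$, this gives the bound on $\Pi_1(R)$. ∎

## 5 The Under-Relaxed Case

*Proof of Theorem 3.* The case $\beta\ge1$ follows from Theorem 2. Fix $\beta<1$. Constants may now depend on $K$.

*Step 1: large domains of attraction.* Let $\zeta=z-f$ and $|\zeta|\le\delta_0m$, with $\delta_0=\delta_0(\beta)$ small. If $\sigma=-1$, then $\operatorname{Im}\zeta\le-1$, so the last term of (3) is negative. For either sign, therefore,
$$|T_\beta z-f|\le\rho|\zeta|+O(\theta^8).$$
The orbit enters the invariant disc $|\zeta|\le1/2$. There $T_\beta$ is a contraction, and its fixed point is the feasible point near $f$. By symmetry, every orbit that comes within $\delta_0m$ of $\pm f$ converges to a feasible point.

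*Step 2: the distribution of landing points.* Fix a small $\delta>0$ and let
$$G=\{z\in\mathbb D_{Km}:\ \|\Psi(z)\|>\delta,\ \|\Psi(z)-\Phi(m)\|>\delta\}.$$
By Lemma 4, $G$ omits only a proportion $O(\delta)$ of the disc. From now on constants may also depend on $\delta$. By Lemma 3 and its proof, each $z_0\in G$ lands after $O(1)$ runs, at a time $\tau=O(1/\theta)$, with
$$\delta_1\le|t_\tau|\le1-\delta_1$$
for a constant $\delta_1\in(0,\delta_0/2)$.

On each open half of $\mathbb D_{\theta^{-2}}$, the map $T_\beta$ is injective with Jacobian $1+O(\theta^2)$. In particular, we may discard the null set of orbits that meet the real axis.

The segment $z_0,\dots,z_\tau$ is determined by $z_\tau$ and the lengths of its runs. Reconstruct it backwards, in the notation of Lemma 3. For $j\ge1$ we have $\operatorname{Re}\zeta_j\le-cm$ and $\operatorname{Im}\zeta_j=O(1)$, so $\arg\zeta_j=\pi+O(\theta)$. The argument changes by $\varphi+O(\theta^4)$ per step. Given $\tilde\zeta_j$, there are thus only $O(1)$ possible lengths for run $j$. Run $0$ has $O(1/\theta)$ possible lengths.

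So $z_0\mapsto z_\tau$ is at most $C/\theta$-to-one, and its Jacobian is $1+O(\theta)$. For Borel sets $U$, therefore,
$$\operatorname{area}\{z_0\in G:z_\tau\in U\}\le Cm\operatorname{area}U.\tag{14}$$

*Step 3: a strip on which $T_\beta$ is injective.* Put $s=\operatorname{Im}(z/\lambda)$ and $h=\beta\operatorname{Re}(e^{-2i\theta}/\lambda)=\beta+O(\theta^2)$. For bounded $t$ and $y$, equation (1) gives
$$s(z)=y+\beta t+O(\theta^2),\qquad s(T_\beta z)=y-\sigma h+O(\theta^8).\tag{15}$$
Let $S=\{|t|\le1-\delta_1,\ |s|\le h+\theta^3\}$. Every point of $S$ satisfies $0\le\sigma y\le2h$, and so does $z_{\tau-1}$ by Lemma 3. By (15), their images satisfy $|s|\le h+\theta^3$. Thus $z_\tau\in S$, and an orbit can leave $S$ only by reaching $|t|>1-\delta_1$. In that event it converges by Step 1.

Suppose $z_+,z_-\in S$ have opposite signs and the same image. Then (1) gives
$$s(z_+)-s(z_-)=2\beta\operatorname{Re}\frac{e^{-2i\theta}}{\lambda^2}+O(\theta^8)=2h+\frac{2\beta^2}{\rho^2}\sin\theta\,\sin(3\theta-2\varphi)+O(\theta^8).$$
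This exceeds $2h+2\theta^3$, a contradiction. So $T_\beta$ is injective on $S$.

Choose $M$ with $\delta_1e^{\beta(1-\beta)M}\ge3$, and put $N=\lceil M\theta^{-2}\rceil$. Let $G'$ be the set of $z_0\in G$ for which $z_\tau,\dots,z_{\tau+N}$ all lie in $S$. It suffices to prove that $\operatorname{area}G'=o(m^2)$, and then let $\delta\to0$.

Counting time from the landing, write $(t_k,s_k)$ for the coordinates of $z_{\tau+k}$. Combine (14), injectivity on $S$, the Jacobian bound, and $dx\,dy\asymp m\,dt\,ds$. For $k\le N$ and Borel sets $U$ in the $(t,s)$-plane, this gives
$$m^{-2}\operatorname{area}\{z_0\in G':(t_k,s_k)\in U\}\le C\iint_Udt\,ds.\tag{16}$$

*Step 4: averaging.* On $G'$, equations (2) and (15) give
$$s_{k+1}=s_k-\beta(t_k+\sigma_k)+O(\theta^2)\equiv s_k-\beta(1+t_k)+O(\theta^2)\pmod{2\beta}.$$
Using the first equality to eliminate $\sigma_k$ from (2), we obtain
$$t_{k+1}-t_k=\beta\theta^2\big((1-\beta)t_k+s_k\big)+2\theta^2(s_{k+1}-s_k)+O(\theta^4).\tag{17}$$

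Let $\langle\cdot\rangle$ denote the representative modulo $2\beta$ in $[-\beta,\beta)$, and set
$$A_n(t,s)=\frac1n\sum_{j<n}\langle s-j\beta(1+t)\rangle,\qquad a_n=\iint_{[-1,1]^2}|A_n|\,dt\,ds .$$
Irrational rotations are equidistributed, so $a_n\to0$ by dominated convergence.

Fix $n$. We have $s_{k+j}=\langle s_k-j\beta(1+t_k)\rangle+O(n^2\theta^2)$ for all $j<n$, unless one of these representatives is within $Cn^2\theta^2$ of $\pm\beta$. That exception confines $(t_k,s_k)$ to a set of measure $O(n^3\theta^2)$. Put
$$\Sigma=\max_{k\le N}\Big|\theta^2\sum_{j<k}s_j\Big| .$$
Splitting time into blocks of length $n$ and using (16), we get
$$m^{-2}\int_{G'}\Sigma\le C(a_n+n^3\theta^2).$$
Letting first $\theta\to0$ and then $n\to\infty$ shows that $\int_{G'}\Sigma=o(m^2)$.

On the other hand, sum (17) and apply the discrete Gronwall inequality. On $G'$,
$$\big|t_N-t_0\big(1+\beta(1-\beta)\theta^2\big)^N\big|\le C(\Sigma+\theta^2).$$
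Here $|t_N|\le1$ and $|t_0|\ge\delta_1$. By the choice of $M$, the left side is at least $1$ for small $\theta$. So $\Sigma\ge c$ throughout $G'$, and $\operatorname{area}G'=o(m^2)$. ∎

### 5.1 Closing Remarks

An analytic, strictly convex curve crossed transversally by a line can defeat the classical method from nearly all starting points. Reversing the order of the reflections does not help, since the resulting operator is $R_LT_\beta R_L$. The factor $1-\beta$ in (17) shows why under-relaxation does help, and why the classical value is the dividing one.

Some questions remain open. We have not optimized the condition $b\ge\theta^{-8}$, and we do not claim that the order $\sqrt\theta$ is sharp. For $\beta<1$ we have treated only discs of radius comparable to $m$. Finally, we have shown that trapped orbits stay away from the feasible points, but not that almost all of them approach cycles.
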